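\documentclass[10pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{A constant-factor bound for preemptive coflow scheduling\\ from the means of independent flow sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study preemptive coflow scheduling on a big switch with equal port capacities. All coflows are present at time $0$, and flow sizes are independent random variables that are revealed only on completion. We give a randomized policy that knows nothing about the distributions except their means, and whose expected weighted completion time is within an absolute constant factor of the expected clairvoyant optimum. The constant is large, but it is the same for all distributions with finite means, all switch sizes and all numbers of flows. The earlier bounds of Brun and Prabhu for a mean-based policy grow with the number of ports and with the variability of the sizes, and they compare only with order-based policies. We also show that a policy that fixes a priority order from the means can lose a factor $\Omega(L^{1/4})$ on $L$ ports, even if it mixes this order with round robin.
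\end{abstract}

\section{Introduction}
\label{sec:introduction}

A stage of a data-parallel application can start only when all the data sent by the previous stage have arrived. Chowdhury and Stoica~\cite{CS12} captured this with the notion of a \emph{coflow}, a group of flows that completes when its last flow does. The scheduling problem is to share the network so as to minimize the weighted sum of coflow completion times.

When flow sizes are known, constant approximation ratios are available. Sincronia~\cite{Sincronia} achieves the ratio $4$ with a priority order, and the ratio $2.77$ was recently obtained in the slotted model~\cite{CFK26}. Any ratio $2-\varepsilon$ is NP-hard to achieve~\cite{SS13}. When nothing is known about the sizes, the published guarantees depend on the largest number $p$ of flows in a coflow. Bhimaraju \emph{et al.}~\cite{BNV20} proved the ratio $8p$, and Lindermayr, Liu and Megow~\cite{LLM25} improved it to $O(\log p)$. Systems such as Aalo~\cite{CS15} and Philae~\cite{JHL22} learn about sizes from the service that flows have already received, but come without approximation ratios.

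Stochastic scheduling lies between these two settings. Flow sizes are independent random variables, and the scheduler has some statistical information on them. For non-preemptive scheduling, Mao \emph{et al.}~\cite{MAC18} obtained a ratio that is polynomial in the number $L$ of ports and in the coefficient of variation. The work closest to ours is that of Brun and Prabhu~\cite{BP25}, who run Sincronia on the mean sizes. Adapting the linear relaxation of M\"ohring, Schulz and Uetz~\cite{MSU99}, they bound its ratio to the best \emph{order-based} policy by $4(1+\sqrt{L}\,\sigma_{max}/\mu_{min})$. Here $\sigma_{max}$ is the largest standard deviation of the load of a coflow on a port, and $\mu_{min}$ is the smallest positive mean of such a load. The growth in $L$ improves to $\log L$ for gamma distributions and to $\sqrt{\log L}$ for normal ones.

Brun and Prabhu also observe that on a highly variable trace, round robin beats their policy and sometimes even their lower bound. They ask for policies that use attained service, for ways to combine round robin with priorities, and for guarantees against a richer class of policies. These requests lead to one question. \emph{How much does a scheduler lose by knowing the mean size of each flow instead of its actual size?}

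\subsection{Contributions}

We prove that the loss is at most a constant factor (Theorem~\ref{thm:main}). We assume that ports have equal capacities, that all coflows are present at time $0$, and that flow sizes are independent with finite means. Our policy is randomized and preemptive. It is compared with the clairvoyant optimum, so the same guarantee holds against every non-anticipative policy, including those that know the distributions. No variance or tail assumption is made. To our knowledge, no such bound was known for a mean-based policy even when the coefficients of variation are bounded. The constant that we obtain, $5\cdot 10^7$, is not optimized, and the result should be read as a qualitative one.

There are two obstacles. The first is that a mean can be dominated by rare outcomes, so that a relaxation based on mean loads can far exceed the clairvoyant optimum. We show that such a relaxation becomes valid, up to constants, once each coflow may set aside some \emph{exceptional} flows and pay for their total mean size (Theorem~\ref{thm:valid}). A separate routine serves these flows without using their means.

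The second obstacle is that in a large switch many ports are overloaded by chance, even when all mean loads are small. The flows that overload a port also prevent the scheduler from learning the sizes of the other flows there. We show that one round of probing is nevertheless enough. An overload that stays hidden is much rarer than one that is observed. Hence a set of coflows with no observed overload has few hidden ones, even if it is chosen after the observation (Lemma~\ref{lem:key} and Proposition~\ref{prop:regular}).

Finally, we show that a constant ratio cannot be obtained by fixing a priority order from the means, or by mixing such an order with round robin (Theorem~\ref{thm:lower}).

Several ingredients come from earlier work. Doubling phases that bound the unfinished weight are used in~\cite{HSSW97,KLSSV17}, and our probing step is a per-flow version of the discretized least-attained-service rule of Aalo. The truncation in Theorem~\ref{thm:valid} is the one behind Hoffmann-J{\o}rgensen's inequality~\cite{HJ74}. The union bound over all sets consistent with the observations is an Occam's razor argument~\cite{BEHW87}. Comparing with a set fixed in advance plus local repairs resembles work on stochastic covering~\cite{GGL13,GKL23}. For exceptional flows we use random delays, as in~\cite{LMR94}, and a potential function of the type introduced by Edmonds and Pruhs~\cite{EP12}.

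\subsection{Organization}

Section~\ref{sec:model} defines the model. Section~\ref{sec:policy} gives the relaxation and the policy, and derives the main theorem from two bounds on a single phase. These bounds are proved in Section~\ref{sec:phase}. Section~\ref{sec:lower} contains the lower bound, and Section~\ref{sec:conclusion} concludes. Two probabilistic lemmas are proved in the appendices.

\section{Stochastic coflow scheduling}
\label{sec:model}

The network is a big switch with $L$ ports of capacity $1$, each of which is an input or an output. A set $\cC$ of coflows is present at time $0$. Coflow $k$ has a weight $w_k>0$ and a non-empty finite set $F_k$ of flows, and $F$ is the disjoint union of these sets. Flow $f$ belongs to coflow $k(f)$ and goes from input $i(f)$ to output $o(f)$. We write $\partial\ell$ for the set of flows that use port $\ell$. For $v\in\mathbb{R}^F$, $G\subseteq F$ and $S\subseteq\cC$, we put
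\[
v(G)=\sum_{f\in G}v_f,\qquad v_\ell(G)=v(G\cap\partial\ell),\qquad w(S)=\sum_{k\in S}w_k .
\]

The sizes $V_f\ge0$ are independent, with means $\mu_f\in(0,\infty)$. A schedule chooses rates $r_f(t)\ge0$ such that $\sum_{f\in\partial\ell}r_f(t)\le1$ for all $\ell$ and $t$. The \emph{attained service} of $f$ at time $t$ is $\int_0^t r_f(s)\,ds$. The flow completes when its attained service reaches $V_f$, and $C_k$ is the time at which the last flow of coflow $k$ completes.

A \emph{mean-based policy} knows the flows, their ports, the weights and the means. It observes completions as they occur and may use its own random numbers. It has no other information on the sizes or on their distributions. Its cost is $\sum_k w_k\E[C_k]$.

For each realization of the sizes, fix an optimal schedule for that realization, chosen measurably. Let $C_k^*$ be its completion times, and put
\[
M_k=\E[C_k^*],\qquad \OPT=\sum_{k\in\cC}w_kM_k .
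\]
The value $\OPT$ is finite, and no policy has a smaller cost. We shall use only that
\begin{equation}
C_k^*\ge\max_{f\in F_k}V_f\quad\text{for all }k,\qquad\qquad
\sum_{k:\,C_k^*\le t}V_\ell(F_k)\le t\quad\text{for all }\ell\text{ and }t\ge0 .
\label{eq:opt}
\end{equation}

Given an ordered list of flows, the \emph{greedy allocation} scans the list and gives rate $1$ to each flow whose two ports are still free. Thus every listed flow either is served or shares a port with a served flow that precedes it.

We use Chernoff's bound in the following form. If $X$ is a sum of independent $[0,1]$-valued variables and $\E[X]\le\nu<a$, then
\begin{equation}
\Prob(X\ge a)\le(e\nu/a)^a .
\label{eq:chernoff}
\end{equation}

\section{A policy with mean flow sizes as inputs}
\label{sec:policy}

\subsection{Inequalities satisfied by the clairvoyant optimum}

Consider $n\gg K$ single-flow coflows of unit weight on the same pair of ports, each of size $K$ with probability $1/K$ and $0$ otherwise. Scheduling the means costs about $n^2/2$, whereas $\OPT$ is about $n^2/(2K)$. Mean loads alone therefore do not bound $\OPT$ from below. The next theorem shows that the flows responsible for the gap have a small total mean size within each coflow.

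\begin{theorem}
\label{thm:valid}
There are deterministic sets $Q_k^*\subseteq F_k$ such that
\begin{align}
\mu(Q_k^*)&\le10M_k &&\text{for all }k\in\cC,\label{eq:valid1}\\
\sum_{k:\,8M_k\le t}\mu_\ell(F_k\setminus Q_k^*)&\le2t &&\text{for all }\ell\text{ and }t\ge0.\label{eq:valid2}
\end{align}
\end{theorem}

\begin{proof}
The event $\mathcal B_k=\{C_k^*>8M_k\}$ has probability at most $1/8$. Let $Q_k^*$ consist of the flows $f\in F_k$ with $\E[V_f\one_{\mathcal B_k}]>\mu_f/2$. Every other flow of $F_k$ satisfies $\mu_f\le2\E[V_f\one\{C_k^*\le t\}]$ whenever $t\ge8M_k$. Taking expectations in \eqref{eq:opt} gives \eqref{eq:valid2}.

Now fix $k$, and write $M=M_k$, $\nu=\mu(Q_k^*)$ and $V_{max}=\max_{f\in F_k}V_f$. By \eqref{eq:opt} we have $\E[V_{max}]\le M$, so $\Prob(V_{max}\le t)\ge1/2$ for $t\ge2M$. For such $t$, consider the event that exactly one flow of $F_k$ exceeds $t$. By independence,
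\[
\Prob(V_{max}>t)\ge\sum_{f\in F_k}\Prob(V_f>t)\,\Prob(V_{max}\le t)\ge\frac12\sum_{f\in F_k}\Prob(V_f>t).
\]
Integrating over $t\ge 2M$ gives $\sum_{f\in F_k}\E[(V_f-2M)^+]\le2M$. The sum $\Sigma=\sum_{f\in Q_k^*}\min(V_f,2M)$ has mean at most $\nu$ and variance at most $2M\nu$. By the Cauchy--Schwarz inequality,
\[
\frac\nu2\le\E[V(Q_k^*)\one_{\mathcal B_k}]\le2M+\E[\Sigma\one_{\mathcal B_k}]
\le2M+\frac\nu8+\sqrt{\frac{2M\nu}{8}}\le\frac{5M}{2}+\frac\nu4 .
\]
This proves \eqref{eq:valid1}.
\end{proof}

\subsection{LP relaxation}

The sets $Q_k^*$ depend on the distributions, but substitutes can be computed from the means. Let $T_j=2^j\min_f\mu_f$ for $j\ge0$, and let $J$ be the first index with $T_J\ge\mu(F)$. Note that
\begin{equation}
\sum_{j\ge0}T_j\one\{x>T_j\}\le2x\qquad\text{for all }x\ge0 .
\label{eq:geom}
\end{equation}
In the following program, $y_f$ indicates that flow $f$ is set aside, and $x_{k,j}$ indicates that coflow $k$ is postponed at time scale $T_j$:
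\begin{align}
\text{Minimize}\quad&\sum_{k\in\cC}w_k\Big(\sum_{j<J}T_jx_{k,j}+\sum_{f\in F_k}\mu_fy_f\Big)\tag{LP}\label{lp}\\
\text{s.t.}\quad&\sum_{f\in\partial\ell}\mu_f\,(1-x_{k(f),j}-y_f)^+\le T_j/3\qquad\text{for all }\ell\text{ and }0\le j<J,\nonumber\\
&x\ge0,\quad y\ge0.\nonumber
\end{align}
With one auxiliary variable for each positive part, this is a linear program of polynomial size.

Fix an optimal solution. Flow $f$ is \emph{exceptional} if $y_f>1/3$, and \emph{regular} otherwise. Let $Q_k$ be the set of exceptional flows of coflow $k$, and let $R(S)$ be the set of regular flows of the coflows in $S$. Put $A_j=\{k:x_{k,j}\le1/3\}$ for $j<J$, and $A_j=\cC$ for $j\ge J$. The sets $Q_k$ and $A_j$ are deterministic.

\begin{lemma}
\label{lem:lp}
We have $\mu_\ell(R(A_j))\le T_j$ for all $\ell$ and $j$, and
\[
\sum_{j\ge0}T_j\,w(\cC\setminus A_j)+\sum_{k\in\cC}w_k\,\mu(Q_k)\le318\,\OPT .
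\]
\end{lemma}

\begin{proof}
For $j<J$, the first claim holds because $1-x_{k(f),j}-y_f\ge1/3$ on $R(A_j)$. For $j\ge J$ it is immediate. The left-hand side of the second claim is at most three times the value of \eqref{lp}. To bound this value, set $y_f=\one\{f\in Q^*_{k(f)}\}$ and $x_{k,j}=\one\{48M_k>T_j\}$. This solution is feasible by \eqref{eq:valid2} with $t=T_j/6$. By \eqref{eq:geom} and \eqref{eq:valid1}, it costs at most $(96+10)\OPT$.
\end{proof}

\subsection{The policy}
\label{subsec:policy}

The policy runs phases $j=0,1,2,\ldots$ until all flows have completed. We describe phase $j$, and write $T=T_j$ and $A=A_j$. Attained service is always counted from time $0$.

Steps 1 to 3 concern the flows of $R(A)$. Such a flow is \emph{cleared} once its attained service reaches
\[
Y_f=\min(V_f,T),
\]
and it is then no longer served in this phase. The policy can observe this event. The \emph{level} of an uncleared flow is the smallest of the numbers $T2^{-r}$, $0\le r\le\lceil\log_2|F|\rceil$, that exceeds its attained service. Ties are broken by a fixed order.

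\begin{enumerate}
\item \textbf{Probe.} For a time $541T$, apply the greedy allocation to the uncleared flows of $R(A)$, in increasing order of their current levels.

\item \textbf{Select.} Let $u_f$ be the attained service of $f$. Find $z\in[0,1]^A$ that minimizes $\sum_{k\in A}w_kz_k$ subject to
\[
\sum_{f\in R(A)\cap\partial\ell}u_f\,(1-z_{k(f)})\le T\qquad\text{for all }\ell .
\]
Let $S=\{k\in A:z_k\le1/2\}$.

\item \textbf{Serve by weight.} For a time $8T$, apply the greedy allocation to the uncleared flows of $R(S)$, in decreasing order of $w_{k(f)}$.

\item \textbf{Serve the exceptional flows.} This step lasts $3200T$ and concerns all coflows. Release each unfinished exceptional flow after an independent delay, uniform on $[0,1600T]$. A released flow is \emph{active} as long as it is unfinished and its coflow is not suspended. Let $W_\ell$ be the sum of $w_{k(f)}$ over the active flows at port $\ell$, and serve each active flow at rate
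\[
r_f=\frac{w_{k(f)}}{\max(W_{i(f)},W_{o(f)})}.
\]
\emph{Suspend} a coflow for the rest of the step as soon as the times for which its flows have been active in this step add up to $1600T$.
\end{enumerate}

All these rates respect the port capacities, and phase $j$ lasts $3749T_j$. A phase solves one linear program and changes the rates $O(|F|\log(2|F|))$ times, so it needs polynomial computation time.

\subsection{Performance guarantee}

Let $D_j=\{k:C_k^*>T_j\}$ be the random set of coflows that the optimal schedule has not completed by time $T_j$. Let $U_j$ be the set of coflows that the policy has not completed by the end of phase $j$, with $U_{-1}=\cC$. The following two bounds are proved in Section~\ref{sec:phase}.

\begin{proposition}
\label{prop:regular}
The coflows of $A_j$ that have an unfinished regular flow at the end of phase $j$ have expected total weight at most $323\,\E[w(D_j)]$.
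\end{proposition}

\begin{proposition}
\label{prop:exceptional}
The coflows that have an unfinished exceptional flow at the end of phase $j$ have expected total weight at most
\[
\frac14\E[w(U_{j-1})]+4\,\E[w(D_j)]+4\sum_{k\in\cC}w_k\Prob(V(Q_k)>T_j).
\]
\end{proposition}

\begin{theorem}
\label{thm:main}
Suppose that all ports have unit capacity, that all coflows are present at time $0$, and that flow sizes are independent with finite positive means. Then the mean-based policy of Section~\ref{subsec:policy} satisfies
\[
\sum_{k\in\cC}w_k\E[C_k]\le5\cdot10^7\,\OPT .
\]
\end{theorem}

\begin{proof}
By the two propositions, $\E[w(U_j)]\le\frac14\E[w(U_{j-1})]+b_j$, where
\[
b_j=w(\cC\setminus A_j)+327\,\E[w(D_j)]+4\sum_kw_k\Prob(V(Q_k)>T_j).
\]
By \eqref{eq:geom} and Lemma~\ref{lem:lp},
\[
\sum_{j\ge0}T_jb_j\le\sum_{j\ge0}T_jw(\cC\setminus A_j)+654\,\OPT+8\sum_kw_k\mu(Q_k)\le3198\,\OPT .
\]
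We also have $T_0w(\cC)\le\OPT$, because $M_k\ge\min_f\mu_f$. The finite sums $\Gamma_N=\sum_{j=0}^NT_j\E[w(U_{j-1})]$ therefore satisfy
\[
\Gamma_N=T_0w(\cC)+2\sum_{j<N}T_j\E[w(U_j)]\le\OPT+\tfrac12\Gamma_N+6396\,\OPT .
\]
Hence $\Gamma_N\le12794\,\OPT$ for all $N$. During phase $j$, only coflows of $U_{j-1}$ are unfinished. The cost is thus at most $3749\sup_N\Gamma_N<5\cdot10^7\,\OPT$.
\end{proof}

The means need not be known exactly.

\begin{corollary}
Under the same assumptions, if the policy is given numbers $\hat\mu_f\in[\mu_f,\kappa\mu_f]$ in place of the means, then its cost is at most $5\cdot10^7\kappa\,\OPT$.
\end{corollary}

\begin{proof}
Inequalities \eqref{eq:valid1} and \eqref{eq:valid2} hold with $\hat\mu$ and $\kappa M_k$ in place of $\mu$ and $M_k$. Since $\mu\le\hat\mu$, Lemma~\ref{lem:lp} then holds with $\kappa\,\OPT$ in place of $\OPT$, and so does the bound on $T_0w(\cC)$. The proofs of the two propositions use the means only through $\mu_\ell(R(A_j))\le T_j$.
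\end{proof}

\section{Upper bounds for a single phase}
\label{sec:phase}

We fix a phase, drop its index, and choose the unit of time so that $T=1$.

\subsection{Regular flows}
\label{subsec:regular}

In this subsection and in Appendix~\ref{app:key}, we consider only the flows of $R(A)$, and $\partial\ell$ stands for $\partial\ell\cap R(A)$. The variables $Y_f\in[0,1]$ are independent, and $\E[Y(\partial\ell)]\le1$ by Lemma~\ref{lem:lp}. Define
\[
\Psi_\ell(y)=\sum_{g\in\partial\ell}\min(Y_g,y).
\]
A flow $f$ is \emph{heavy} if $\Psi_\ell(Y_f)>135$ for at least one of its two ports $\ell$. Let $h_\ell$ be the number of heavy flows in $\partial\ell$, whichever port makes them heavy. These notions depend on the sizes only, and not on the history of the policy.

\begin{lemma}
\label{lem:light}
Every flow that is uncleared after Step 1 is heavy.
\end{lemma}

\begin{proof}
While $f$ is uncleared, its level is at most $y=\max(2Y_f,1/|F|)$. Some flow $g\in\partial i(f)\cup\partial o(f)$ with attained service below $\min(Y_g,y)$ is then being served at rate $1$. Hence $f$ is cleared within a time
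\[
\sum_{g\in\partial i(f)\cup\partial o(f)}\min(Y_g,y)\le2\Psi_{i(f)}(Y_f)+2\Psi_{o(f)}(Y_f)+1 .
\]
This is at most $541$ if $f$ is not heavy.
\end{proof}

For a set of coflows $B\subseteq A$, define the set of inputs that it overloads and the number of heavy flows at these inputs:
\[
I(B)=\{\text{inputs }i:\ Y_i(R(B))>2\},\qquad Z(B)=\sum_{i\in I(B)}h_i .
\]
The count $Z(B)$ includes the heavy flows of coflows outside $B$. Define $I'(B)$ and $Z'(B)$ in the same way for outputs. By symmetry, everything proved for $I$ and $Z$ also holds for $I'$ and $Z'$.

The next lemma is the main step. It says that overloaded inputs have few heavy flows on average, and that deviations are exponentially unlikely. By Lemma~\ref{lem:light}, an overload at an input without heavy flows is fully observed.

\begin{lemma}
\label{lem:key}
For every deterministic set $B\subseteq A$,
\[
\E\Big[\exp\Big(\frac{Z(B)-|I(B)|/2}{27}\Big)\Big]\le1 .
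\]
In particular, by Jensen's inequality, $\E[Z(B)]\le\frac12\E[|I(B)|]$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:key}.
\end{proof}

The selected set $S$ is random, and a union bound over all its possible values would be too costly. We need this union bound only for the coflows that the optimal schedule often leaves unfinished. Put
\[
q_k=\Prob(k\in D),\qquad D^0=\{k\in A:q_k>1/4\}.
\]
The set $D^0$ is deterministic and is used only in the analysis. The other coflows rarely overload a port.

\begin{lemma}
\label{lem:bessel}
For every deterministic set $B\subseteq A\setminus D^0$, we have $\E[|I(B)|]\le16\sum_{k\in B}q_k$.
\end{lemma}

\begin{proof}
For an input $i$, let $q_{k,i}=\Prob(k\in D\mid Y_g,\ g\in\partial i)$. Taking conditional expectations in \eqref{eq:opt}, and using $Y\le V$, gives
\[
\sum_{f\in\partial i}Y_f\,(1-q_{k(f),i})\le1 .
\]
So $i\in I(B)$ implies that $q_{k,i}>1/2$ for some $k\in B$.

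The variable $q_{k,i}-q_k$ is the orthogonal projection of $\one\{k\in D\}-q_k$ on the space of centred functions of $(Y_g)_{g\in\partial i}$. Distinct inputs have disjoint sets of flows, so these spaces are mutually orthogonal. Bessel's inequality gives $\sum_i\E[(q_{k,i}-q_k)^2]\le q_k$. For $k\in B$ we have $q_k\le1/4$, and hence $\sum_i\Prob(q_{k,i}>1/2)\le16q_k$. Summing over $k\in B$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
Since $u\le V$, the indicator of $D\cap A$ is feasible for the program of Step 2. Therefore
\begin{equation}
w(A\setminus S)\le2w(D),\qquad u_\ell(R(S))\le2\quad\text{for all }\ell .
\label{eq:select}
\end{equation}
Say that a coflow \emph{fails} if it belongs to $S$ and has an uncleared flow after Step 3. A coflow of $A$ with an unfinished regular flow lies outside $S$, or fails, or has a flow of size greater than $1$. In the last case it belongs to $D$. It thus suffices to bound the expected weight of the failing coflows by $320\,\E[w(D)]$.

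Fix $t>0$ and let $B=\{k\in A:w_k\ge t\}$. Split $B$ into $B_0=B\cap D^0$ and $B_1=B\setminus D^0$. Let $N_t$ be the number of failing coflows in $B$. Take one of them and one of its uncleared flows $f$. By Lemma~\ref{lem:light}, $f$ is heavy. In Step 3, $f$ and all the flows that precede it belong to $R(S\cap B)$. As this step lasts $8$ time units, one of the ports $\ell$ of $f$ has $Y_\ell(R(S\cap B))>4$. Then $Y_\ell(R(S\cap B_0))>2$ or $Y_\ell(R(B_1))>2$. Consequently
\begin{equation}
N_t\le Z(S\cap B_0)+Z(B_1)+Z'(S\cap B_0)+Z'(B_1).
\label{eq:Nt}
\end{equation}
Lemmas~\ref{lem:key} and~\ref{lem:bessel} give $\E[Z(B_1)]\le8\sum_{k\in B}q_k$.

To bound the first term, let $i\in I(S\cap B_0)$. By \eqref{eq:select}, some flow at $i$ has $u_f<Y_f$, so $h_i\ge1$ by Lemma~\ref{lem:light}. Thus $|I(S\cap B_0)|\le Z(S\cap B_0)$, which implies
\[
Z(S\cap B_0)\le2\max_{H\subseteq B_0}\big(Z(H)-|I(H)|/2\big).
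\]
Jensen's inequality and Lemma~\ref{lem:key} now give
\[
\E[Z(S\cap B_0)]\le54\ln\sum_{H\subseteq B_0}\E\Big[e^{(Z(H)-|I(H)|/2)/27}\Big]
\le54\ln2^{|B_0|}\le38|B_0|\le152\sum_{k\in B}q_k .
\]
The same bounds hold for $Z'$, so \eqref{eq:Nt} yields $\E[N_t]\le320\sum_{k:\,w_k\ge t}q_k$. The weight of the failing coflows is $\int_0^\infty N_t\,dt$. Its expectation is therefore at most $320\sum_kw_kq_k=320\,\E[w(D)]$.
\end{proof}

\subsection{Exceptional flows}

We condition on all the sizes and on everything that happens before Step 4, and we measure time from the start of that step. Only the release times $t_f$ remain random, and they are almost surely distinct. Let $v_f>0$ be the remaining size of an unfinished exceptional flow $f$ at the start of the step, and write $w_f=w_{k(f)}$.

Let $U$ be the set of coflows that were unfinished at the start of the phase. A coflow $k\in U$ is \emph{good} if $k\notin D$ and $V(Q_k)\le1$. The other coflows of $U$ form the set $U^b$. Let $G$ be the set of unfinished exceptional flows of good coflows. By \eqref{eq:opt}, $v_\ell(G)\le1$ for every port $\ell$.

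\begin{lemma}
\label{lem:reference}
There is a schedule of $G$, depending on the release times, that uses a total rate of at most $1/16$ at each port and serves each flow $f$ entirely within an interval $[t_f,t_f+\tau_f]$, where $\E[\tau_f]\le96\,v_f$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:reference}.
\end{proof}

We call it the \emph{reference schedule}. It is used only in the analysis.

\begin{proof}[Proof of Proposition~\ref{prop:exceptional}]
All flows are released by time $1600$. From then on, a coflow with an unfinished exceptional flow has an active flow until it is suspended. Every coflow that has an unfinished exceptional flow at time $3200$ has therefore been suspended.

At a given time, let $W$ be the total weight of the active flows, so that $\sum_\ell W_\ell=2W$. Let $W^b$ be the part of $W$ due to coflows in $U^b$. Let $W^{ref}$ be the total weight of the flows of $G$ that are released and unfinished in the reference schedule. For an active flow $f\in G$, let $\Delta_f$ be the positive part of its remaining size under the policy minus its remaining size in the reference schedule. Define
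\[
\rho_f=\sum_{\ell\in\{i(f),o(f)\}}\ \sum_{\substack{g\in\partial\ell\text{ active}\\ t_g\le t_f}}w_g,
\qquad\qquad
\Phi=\sum_{f\in G\text{ active}}\rho_f\,\Delta_f .
\]
Initially $\Phi=0$, and always $\Phi\ge0$. A newly released flow of $G$ has $\Delta_f=0$, and no release changes $\rho_g$ for an older flow $g$. Completions and suspensions cannot increase $\Phi$. So $\Phi$ has no upward jumps.

Between these events, the reference schedule increases $\Phi$ at rate at most $\frac1{16}\sum_\ell W_\ell=W/8$, because $\rho_f\le W_{i(f)}+W_{o(f)}$. Call an active flow of $G$ \emph{late} if the reference schedule has completed it. The late flows have total weight $a\ge W-W^b-W^{ref}$, and for each of them $\Delta_f$ decreases at rate $r_f$. Assign each late flow to a port that attains the maximum in the definition of $r_f$, and let $a_\ell$ be the weight assigned to $\ell$. Summing in order of release shows that the flows assigned to $\ell$ satisfy $\sum_fw_f\rho_f\ge a_\ell^2/2$. When $W>0$, the Cauchy--Schwarz inequality then gives
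\[
\sum_{f\text{ late}}r_f\rho_f\ge\sum_{\ell:\,W_\ell>0}\frac{a_\ell^2}{2W_\ell}\ge\frac{a^2}{4W}\ge\frac{2a-W}{4}.
\]
Hence, almost everywhere,
\[
\frac{d\Phi}{dt}\le\frac W8-\frac{2a-W}{4}\le-\frac W8+\frac{W^b+W^{ref}}{2}.
\]
Integrating over the step gives $\int W\le4\int W^b+4\int W^{ref}$.

By the suspension rule, $\int W$ is at least $1600$ times the weight of the suspended coflows, and $\int W^b\le1600\,w(U^b)$. By Lemma~\ref{lem:reference} and the definition of good coflows,
\[
\E\Big[\int W^{ref}\Big]\le96\sum_{f\in G}w_fv_f\le96\,w(U).
\]
The expected suspended weight is thus at most $4w(U^b)+\frac{384}{1600}w(U)\le4w(U^b)+\frac14w(U)$. Removing the conditioning proves the proposition.
\end{proof}

\section{A lower bound for priority-based policies}
\label{sec:lower}

Our policy revises its choice of coflows after observing attained service. We now show that a simpler design, suggested in~\cite{BP25}, cannot give a constant ratio.

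As in~\cite{BP25}, round robin serves flow $f$ at rate $1/\max(n_{i(f)},n_{o(f)})$, where $n_\ell$ is the number of unfinished flows at $\ell$. A \emph{mixed priority policy} is a mean-based policy that fixes a possibly random order of the coflows at time $0$. At each time it uses a convex combination of round robin and of the greedy allocation for that order. The combination may be chosen adaptively. This class contains Sincronia run on the means.

\begin{theorem}
\label{thm:lower}
Let $n\ge2$ and $L=2n^4$. For every mixed priority policy there is a weighted instance with $L$ ports, in which all coefficients of variation are at most $1/2$, such that the cost of the policy is at least $n/10$ times that of the best priority order.
\end{theorem}

\begin{proof}
Take $n^4$ disjoint input--output pairs, and give every coflow one flow on each pair. There are $n$ main coflows of weight $1$, all of whose flows have mean $2$. One of them is \emph{special}. Each of its flows has size $2-n^{-2}+n^2$ with probability $n^{-4}$, and size $2-n^{-2}$ otherwise, so that its variance is at most $1$. The other main coflows are deterministic. There are also $n^2$ dummy coflows whose flows have size $n^2$. Their weights are so small that serving them last adds at most $1$ to the cost.

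Consider the order that serves the deterministic main coflows, then the special one, then the dummies. It costs at most $n(n+1)+n^2+1\le3n^2$.

The input of the policy does not show which coflow is special. For some choice of it, the expected number of main coflows ranked at or after it is therefore at least $n/2$. Independently of the order, with probability at least $1-1/e$ the special coflow has a flow larger than $n^2$. On the corresponding pair, the greedy allocation does not get past this flow before time $n^2$. No dummy flow completes before that time, so round robin gives each flow at most one unit of service by then. Every main coflow ranked at or after the special one thus completes after time $n^2$. The cost of the policy is at least $(1-1/e)n^3/2\ge3n^3/10$.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

On a switch with equal port capacities and all coflows present at time $0$, the means of independent flow sizes are enough for a preemptive scheduler to come within a constant factor of the clairvoyant optimum. A dependence on the number of ports is unavoidable for priority orders computed from the means, but not for mean-based policies in general.

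Our constant is far too large to predict practical performance, and we have not evaluated the policy numerically. Exponential sizes on a single pair of ports show that the best constant is at least $2$~\cite{MPT94}, and it would be interesting to narrow this gap. We also leave open whether a deterministic mean-based policy can have a constant ratio, and whether Theorem~\ref{thm:main} extends to arbitrary port capacities or to flows that are correlated within a coflow.

\appendix

\section{Proof of Lemma~\ref{lem:key}}
\label{app:key}

Write $I=I(B)$ and $Z=Z(B)$, and put $\theta=1/9$ and $\varepsilon=10^{-3}$. Number the inputs $1,\ldots,N$.

For a set $G$ of flows that share a port and an integer $m\ge1$, let $\cE(G,m)$ be the event
\[
\sum_{g\in G}\min(Y_g,1/m)\ge15 .
\]
Apply \eqref{eq:chernoff} to the variables $\min(mY_g,1)$, whose sum has mean at most $m$. For deterministic $G$, this gives $\Prob(\cE(G,m))\le(e/15)^{15m}$. Since $e^2/15<1/2$,
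\begin{equation}
\sum_{m\ge1}m\,e^{15m}\,\Prob(\cE(G,m))\le\sum_{m\ge1}m\,2^{-15m}\le\varepsilon .
\label{eq:series}
\end{equation}
If $0<\lambda\le1$ and $m=\lceil1/\lambda\rceil$, then $\lambda/2\le1/m\le\lambda$. Therefore
\begin{equation}
\sum_{g\in G}\min(Y_g,\lambda)\ge30\quad\Longrightarrow\quad\cE(G,\lceil1/\lambda\rceil).
\label{eq:round}
\end{equation}

\paragraph{Three types of heavy flows.}
A heavy flow $f$ from $i$ to $o$ has \emph{type $0$} if $\Psi_i(Y_f)>45$. Otherwise $\Psi_o(Y_f)>135$. In that case, let $\lambda_o$ be the smallest number with $\Psi_o(\lambda_o)=135$. It depends only on $o$, and $0<\lambda_o<Y_f\le1$. The flows from $i$ to $o$ contribute at most $\Psi_i(Y_f)\le45$ to $\Psi_o(\lambda_o)$. So at least one of the sets
\[
G^+_{i,o}=\{g\in\partial o:i(g)>i\},\qquad G^-_{i,o}=\{g\in\partial o:i(g)<i\}
\]
contributes at least $45$. We say that $f$ has \emph{type $+$} if the first set does, and \emph{type $-$} if the second does. It may have both types.

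Let $h_i^0$ be the number of flows of type $0$ at input $i$. Let $Z^\pm$ be the number of flows of type $\pm$ whose input lies in $I$. Define
\[
X_0=\sum_{i\in I}\Big(\theta h_i^0+2\varepsilon Y(\partial i)-\frac\theta2\Big),
\qquad
X_\pm=\theta Z^\pm-\varepsilon\sum_{i\in I}Y(\partial i).
\]
Then $(Z-|I|/2)/27\le(X_0+X_++X_-)/3$. By convexity of the exponential, it suffices to show that each of $e^{X_0}$, $e^{X_+}$ and $e^{X_-}$ has expectation at most $1$.

\paragraph{Type $0$.}
Fix an input $i$. Reveal the variables $Y_f$, $f\in R(B)\cap\partial i$, in a fixed order, and stop as soon as their sum exceeds $2$. The sum exceeds $2$ at some point exactly when $i\in I$, and the revealed sum is then at most $3$. Condition on this event and on the revealed values. Let $G$ be the set of unrevealed flows of $\partial i$. Their variables are still independent and have their original distributions.

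If $h_i^0\ge1$, let $\lambda\in(0,1)$ be the smallest number with $\Psi_i(\lambda)=45$, and let $m=\lceil1/\lambda\rceil$. Every flow of type $0$ at $i$ has $Y_f>\lambda$, so $h_i^0\le45/\lambda\le45m$. The set $G$ contributes at least $42$ to $\Psi_i(\lambda)$, so $\cE(G,m)$ holds by \eqref{eq:round}. Writing $\E'$ and $\Prob'$ for the conditional expectation and probability, we obtain from \eqref{eq:series}
\[
\E'[e^{2\theta h_i^0}]\le1+\sum_{m\ge1}e^{10m}\,\Prob'(\cE(G,m))\le e^{\varepsilon}.
\]
Moreover, since $Y_g\in[0,1]$ and $\E'[Y(G)]\le1$,
\[
\E'[e^{4\varepsilon Y(\partial i)}]\le e^{12\varepsilon}\exp(e^{4\varepsilon}-1)\le e^{20\varepsilon}.
\]
By the Cauchy--Schwarz inequality, $\E'[e^{\theta h_i^0+2\varepsilon Y(\partial i)}]\le e^{10.5\varepsilon}\le e^{\theta/2}$. Thus the variable
\[
\exp\Big(\one\{i\in I\}\big(\theta h_i^0+2\varepsilon Y(\partial i)-\theta/2\big)\Big)
\]
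has expectation at most $1$.

The argument is unchanged if $h_i^0$ is replaced by the larger number of all flows $f\in\partial i$ with $\Psi_i(Y_f)>45$. After this replacement, the displayed variable depends only on the flows of input $i$. These variables are then independent, and their product is at least $e^{X_0}$. Hence $\E[e^{X_0}]\le1$.

\paragraph{Types $+$ and $-$.}
For an input $i$ and an output $o$, put
\[
a_{i,o}=\one\{i\in I\}\,Y(\partial i\cap\partial o),\qquad
H_{i,o}=\sum_{m\ge1}m\,e^{15m}\,\one_{\cE(G^+_{i,o},m)}.
\]
The variable $a_{i,o}$ depends only on the flows of input $i$. The variable $H_{i,o}$ depends only on the flows of $G^+_{i,o}$, and $\E[H_{i,o}]\le\varepsilon$ by \eqref{eq:series}.

Let $z_o$ be the number of flows of type $+$ from $I$ to $o$. We claim that
\begin{equation}
e^{\theta z_o}\le1+\sum_{i=1}^Na_{i,o}H_{i,o}.
\label{eq:bet}
\end{equation}
This is clear if $z_o=0$. Otherwise take one such flow $f$, let $i$ be its input, and let $m=\lceil1/\lambda_o\rceil$. We have $a_{i,o}\ge Y_f>\lambda_o\ge1/m$, and $H_{i,o}\ge me^{15m}$ by \eqref{eq:round}. Every flow $g$ counted by $z_o$ has $Y_g>\lambda_o$, so $z_o\le135/\lambda_o\le135m$. Hence $e^{\theta z_o}\le e^{15m}\le a_{i,o}H_{i,o}$, which proves \eqref{eq:bet}.

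Let $\cF_n$ be the $\sigma$-field generated by the variables $Y_f$ at inputs $1,\ldots,n$, and put $H_{i,o}(n)=\E[H_{i,o}\mid\cF_n]$. Define
\[
\Pi_n=\prod_o\Big(1+\sum_{i\le n}a_{i,o}H_{i,o}(n)\Big)\exp\Big(-\varepsilon\sum_{i\le n}a_{i,o}\Big).
\]
Then $\Pi_0=1$, and $\Pi_N\ge e^{X_+}$ by \eqref{eq:bet}. The variable $H_{n,o}$ is independent of $\cF_n$, so $H_{n,o}(n)\le\varepsilon$. Using $1+x+\varepsilon a\le(1+x)e^{\varepsilon a}$ for $x,a\ge0$, we get
\[
\Pi_n\le\prod_o\Big(1+\sum_{i<n}a_{i,o}H_{i,o}(n)\Big)\exp\Big(-\varepsilon\sum_{i<n}a_{i,o}\Big).
\]
Given $\cF_{n-1}$, the factor of output $o$ on the right depends only on the flows from input $n$ to $o$. The factors are therefore conditionally independent, and the conditional expectation of their product is $\Pi_{n-1}$. It follows that $\E[e^{X_+}]\le\E[\Pi_N]\le1$. Reversing the order of the inputs gives $\E[e^{X_-}]\le1$. \qed

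\section{Proof of Lemma~\ref{lem:reference}}
\label{app:reference}

Put $p_f=16v_f$. It suffices to schedule flows of sizes $p_f$ on ports of capacity $1$, and then to divide all rates by $16$. For $f\in G$, let $\mathcal N_f$ be the set of the other flows of $G$ that share a port with $f$, so that $p(\mathcal N_f)\le32$. For $\tau>0$, define
\[
X_f(\tau)=\sum_{g\in\mathcal N_f}p_g\,\one\{p_g\le\tau/4,\ |t_g-t_f|\le\tau\}.
\]
Let $\tau_f$ be the first of the numbers $s_q=2^{q+2}p_f$, $q=0,1,\ldots$, such that $X_f(s_q)\le s_q/2$. It exists because $X_f\le32$. Apply the greedy allocation to the released unfinished flows, in increasing order of $\tau_f$.

We show by induction along this order that $f$ completes by time $t_f+\tau_f$. Suppose that a flow $g\in\mathcal N_f$ precedes $f$ and is served at some time in $[t_f,t_f+\tau_f]$. Then $p_g\le\tau_g/4\le\tau_f/4$. By induction, $g$ is served only within $[t_g,t_g+\tau_g]$, so $|t_g-t_f|\le\tau_f$. Such flows block $f$ for a total time of at most $X_f(\tau_f)\le\tau_f/2$. As $p_f\le\tau_f/4$, flow $f$ completes in time.

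It remains to bound $\E[\tau_f]$. Condition on $t_f$, fix an integer $r\ge1$, and consider the independent variables
\[
\xi_g=\sum_{q=0}^{r-1}\frac{2p_g}{s_q}\,\one\{p_g\le s_q/4,\ |t_g-t_f|\le s_q\},\qquad g\in\mathcal N_f .
\]
Each of them is at most $\frac12+\frac14+\cdots=1$. Since $\Prob(|t_g-t_f|\le s_q)\le2s_q/1600$, their sum has mean at most $4r\,p(\mathcal N_f)/1600\le0.08\,r$. If $\tau_f\ge s_r$, then $X_f(s_q)>s_q/2$ for all $q<r$, and so $\sum_g\xi_g>r$. By \eqref{eq:chernoff},
\[
\Prob(\tau_f\ge s_r)\le(0.08\,e)^r\le4^{-r}.
\]
Therefore $\E[\tau_f]\le4p_f\big(1+\sum_{r\ge1}2^{r-1}4^{-r}\big)=6p_f=96\,v_f$. \qed

\end{document}
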